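\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qandq}{\quad\text{and}\quad}

\begin{document}

\title{Universal dynamics with finitely many weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that there is a single $\tanh$ network on the plane whose iterates, after affine changes of coordinates, approximate every smooth embedding of the disc. Such networks are locally generic among networks of a fixed size, and the same is true for polynomial maps of a fixed degree. Universal dynamics therefore occurs in families with finitely many parameters.
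\end{abstract}

\maketitle

\section*{Lead paragraph}

{\bfseries
Cook, Hammerlindl and Tucker \cite{CHT} showed that $\tanh$ belongs to a class $\F$ of scalar functions, the nowhere coexpanding functions, whose compositions are severely restricted. A composition without critical points has at most three isolated fixed points, and attracting orbits obey Singer's theorem. They asked what this means for neural networks in higher dimension. We show that already in the plane, the iterates of one fixed network can escape every restriction of this kind: they come arbitrarily close to every smooth embedding of the disc. Maps with this property are called universal. They have previously been found by making infinitely many independent perturbations, as in \cite{BD02,GTS,Tu15}. Our main result is that finitely many parameters are enough. In particular, a network with finitely many neurons, or a polynomial map, can contain a copy of every robust attractor of the disc. Section \ref{sec:examples} gives examples.
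\par}

\section{Statement of main results}

In this paper smooth means $C^\infty$, and a sequence of smooth maps converges if every derivative converges uniformly on compact sets. Let $D\subset\R^2$ be the closed unit disc. A {\bf rescaled iterate} of a smooth map $f:\R^2\to\R^2$ is a map
\[A^{-1}\circ f^n\circ A,\]
where $n\geq1$ and $A$ is an invertible affine map. We call $f$ {\bf universal} if every smooth embedding $g:D\to\R^2$ is a limit, on $D$, of rescaled iterates of $f$. This is the notion of Turaev \cite{Tu15}, except that we allow only affine changes of coordinates, ask for both orientations, and do not require $f$ to be invertible.

A {\bf network} with $N$ neurons and activation $\sigma:\R\to\R$ is a map
\[f(z)=c_0+\sum_{i=1}^N c_i\,\sigma(a_i\cdot z+b_i),\qquad z\in\R^2.\]
Its {\bf weights} $a_i,c_i\in\R^2$ and $b_i\in\R$ form a point of $\R^{5N+2}$. Iterating $f$ amounts to running a recurrent network of $N$ neurons whose connection matrix has rank at most two.

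\begin{theorem}\label{thm:network}
Let $\sigma$ be smooth and not a polynomial. For every sufficiently large $N$, there is a non-empty open subset of $\R^{5N+2}$ in which the weights of universal networks form a residual set.
\end{theorem}

The theorem applies to $\tanh$, to the logistic sigmoid and to $\arctan$, all of which lie in $\F$. The dimension cannot be lowered, since no $\tanh$ network on the line is universal (Example \ref{eg:line}). There is also an algebraic version.

\begin{theorem}\label{thm:poly}
For every sufficiently large $d$, the space of polynomial maps $\R^2\to\R^2$ of degree at most $d$ has a non-empty open subset in which the universal maps form a residual set.
\end{theorem}

Both results come from a statement about families. Let
\[M\coloneqq[-\tfrac1{10},\tfrac1{10}]^{10000}.\]
We have made no attempt to reduce the number of parameters.

\begin{theorem}\label{thm:family}
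There are a compact set $\Omega\subset\R^2$ and a smooth family of planar maps $(f^0_\mu)_{\mu\in M}$, affine in $\mu$, with the following property. If a smooth family $(f_\mu)_{\mu\in M}$ is sufficiently close to $(f^0_\mu)$ in $C^2(\Omega\times M)$, then $f_\mu$ is universal for a residual set of $\mu\in M$.
\end{theorem}

Universal dynamics was shown to be locally generic for $C^1$ diffeomorphisms by Bonatti and D\'iaz \cite{BD02}, for area-preserving maps by Gonchenko, Turaev and Shilnikov \cite{GTS}, and for smooth surface diffeomorphisms by Turaev \cite{Tu15}. It also occurs in steady Euler flows \cite{BFP}. All of these results take place in spaces of infinite dimension. The usual method approximates the target by a long composition of H\'enon-like maps \cite{Tu03}, realises each factor at a homoclinic tangency, and spends new parameters on each tangency. We know of no earlier universal polynomial map or network.

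Our proof also follows a cycle of tangencies, but it uses a fixed stock of parameters in rotation. The closest precedent is the work of Berger and Biebler \cite{BB}, who control an infinite chain of tangencies with five parameters in order to produce wandering domains. The idea of reusing parameters at rapidly shrinking scales is theirs. Here we close the chain into a cycle and prescribe the rescaled map at every link, including its Jacobian.

Section \ref{sec:folds} reduces the problem to targets built from affine maps and one fold. Section \ref{sec:model} defines $f^0_\mu$ and studies the orbits of nearby families. Section \ref{sec:cycles} builds the cycles and proves the three theorems.

\section{Compositions of folds}\label{sec:folds}

Let $\Sg$ be the set of all compositions of invertible affine maps of $\R^2$ and the map $Q(x,y)\coloneqq(x,y^2)$. On the line, compositions of affine maps and $y\mapsto y^2$ all lie in $\F$. This section shows that the planar compositions have no such constraint. The argument is of a standard type, going back to Anders\'en and Lempert \cite{AL}; compare \cite{Tu03}.

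\begin{proposition}\label{prop:folds}
Every smooth embedding $g:D\to\R^2$ is a limit on $D$ of maps in $\Sg$.
\end{proposition}

\begin{proof}
Call a smooth map on an open subset of $\R^2$ approximable if it is a limit there of maps in $\Sg$. Compositions and limits of approximable maps are approximable. Let $\mathfrak g$ be the set of smooth vector fields on $\R^2$ whose time-$\tau$ maps are approximable on their domains for all $\tau\in\R$. This set is closed and contains the affine vector fields.

We use the convergence of Euler's method in the following form. If $\Phi_\tau$ is a smooth family with $\Phi_0=\mathrm{id}$ and $\partial_\tau\Phi_\tau|_{\tau=0}=Z$, then $(\Phi_{\tau/n})^n$ converges to the time-$\tau$ map of $Z$. Applied to the composition of two flows, this shows that $\mathfrak g$ is a vector space. Completing the square shows that $(x,y+\tau y^2)$ lies in $\Sg$, and so $y^2\partial_y\in\mathfrak g$.

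If $Z\in\mathfrak g$ is complete, then conjugation by its flow preserves $\mathfrak g$, and hence $[Z,\mathfrak g]\subset\mathfrak g$. The fields $x^m\partial_y$ are complete, and
\[[x^m\partial_y,\,y^2\partial_y]=2x^my\,\partial_y\qandq[x^m\partial_y,\,xy\,\partial_y]=x^{m+1}\partial_y.\]
By induction, $\mathfrak g$ contains $x^m\partial_y$ and $x^my\,\partial_y$ for all $m\geq0$, together with their rotations.

Powers of linear forms span the polynomials, and $x^my\,\partial_y$ has divergence $x^m$. Thus every polynomial vector field is, modulo $\mathfrak g$, a polynomial field of zero divergence. Writing the Hamiltonian of the latter as a combination of powers of linear forms expresses it through rotations of the fields $x^m\partial_y$. Therefore $\mathfrak g$ contains all polynomial vector fields, and so all smooth ones.

After composing $g$ with an affine map, we may assume that $g(0)=0$ and that $Dg(0)$ is the identity. The embeddings $g(\tau z)/\tau$, for $0\leq\tau\leq1$, then form an isotopy from the identity to $g$. This isotopy is generated by a compactly supported time-dependent vector field. Freezing time on short intervals exhibits $g$ as a limit of compositions of flows.
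\end{proof}

\section{The model family}\label{sec:model}

This section defines the model and collects estimates on long orbit segments. We use maximum norms throughout. Write $\mu=(\alpha_i,\beta_i)_{1\leq i\leq5000}$. The {\bf letters} are the symbols $+$, $-$, $F_i$ and $G_i$, for $1\leq i\leq 5000$. To each letter $\omega$ we attach a function $q_\omega$:
\[q_\pm(y)=\tfrac23y\pm\tfrac13,\qquad q_{F_i}(y)=\tfrac1{10}\bigl(\tfrac12y^2+\beta_iy\bigr),\qquad q_{G_i}(y)=\tfrac23y+\alpha_i.\]
Put $r\coloneqq e^{-10000}$, and choose pairwise disjoint rectangles
\[\Omega_\omega=\{(x,y):|x-x_\omega|\leq3r_\omega,\ |y|\leq3\}\subset\{|x|\leq\tfrac1{10}\}\]
with $r_\pm=r$ and $0<r_\omega\leq r$. Their union is $\Omega$. On $\Omega_\omega$ we use the coordinate $\xi=(x-x_\omega)/r_\omega$. Let $S(x,y)\coloneqq(x^2+y,\,x)$, and define
\[f^0_\mu(x,y)\coloneqq\begin{cases}(\xi,\,q_\omega(y))&\text{on }\Omega_\omega,\text{ for }\omega=\pm\text{ or }\omega=F_i,\\
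S(\xi,\,q_\omega(y))&\text{on }\Omega_\omega,\text{ for }\omega=G_i.\end{cases}\]
Extend $f^0_\mu$ smoothly to the plane, keeping it affine in $\mu$. The letters $\pm$ will steer the height $y$, the letters $G_i$ create tangencies, and the letters $F_i$ give control of the Jacobian.

Given a smooth family $f_\mu$, let $f_\omega(\xi,y)$ be its restriction to $\Omega_\omega$, followed by $S^{-1}$ when $\omega$ is one of the $G_i$. Write
\[f_\omega(\xi,y)=\bigl(\xi+\varphi_\omega(\xi,y,\mu),\ q_\omega(y)+\psi_\omega(\xi,y,\mu)\bigr).\]
The family is {\bf admissible} if every $\varphi_\omega$ and $\psi_\omega$ has $C^2$ norm less than $\eps$ on $[-3,3]^2\times M$. Here $\eps$ is a small constant. Both $\eps$ and the constants implicit in $O(\eps)$ depend only on the model.

Fix an admissible family. From now on, $C$ denotes constants that may depend on the family, but not on $\mu$ or on any word in the letters. A collection of functions is {\bf uniformly smooth} if, for each order, their derivatives have a bound that is independent of the word and of the position in it.

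We describe an orbit segment by its initial height and its final horizontal position, as in the implicit formalism of \cite{PY}. Let $I\coloneqq[-2,2]$.

\begin{lemma}\label{lem:orbit}
Let $W=\omega_0\cdots\omega_{T-1}$ be a word, and let $y,t\in I$ and $\mu\in M$. There is a unique sequence $(x_m,y_m)_{0\leq m\leq T}$ with $y_0=y$ and $x_T=t$ such that, for $m<T$,
\[(x_m,y_m)\in\Omega_{\omega_m}\qandq f_{\omega_m}(\xi_m,y_m)=(x_{m+1},y_{m+1}),\]
where $\xi_m=(x_m-x_{\omega_m})/r_{\omega_m}$. All $x_m$ and $y_m$ lie in $I$. As functions of $(y,t,\mu)$, the $\xi_m$ and $y_m$ are uniformly smooth, and they differ by $O(\eps)$ in $C^2$ from those of the model.
\end{lemma}

\begin{proof}
The conditions say that $(\xi_m,y_{m+1})_{0\leq m<T}$ is a fixed point of the map $\mathcal T$ with components
\[x_{m+1}-\varphi_{\omega_m}(\xi_m,y_m,\mu)\qandq q_{\omega_m}(y_m)+\psi_{\omega_m}(\xi_m,y_m,\mu).\]
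This map sends $[-3,3]^{2T}$ into its interior and has Lipschitz constant at most $\frac34$, so the fixed point exists and is unique. We have $|x_m|\leq\frac1{10}$ for $m<T$, and $y_m\in I$ by induction.

The derivatives of $\mathcal T$ of each order, with respect to the sequence and to $(y,t,\mu)$, are bounded independently of $W$. Up to order two, they differ by $O(\eps)$ from those for the model. Differentiating the fixed point equation expresses each derivative of the fixed point as a polynomial, independent of $W$, in the derivatives of $\mathcal T$ and in $(\mathrm{Id}-D\mathcal T)^{-1}$. The last operator has norm at most $4$, which gives the remaining claims.
\end{proof}

Define $X_W(y,t)\coloneqq x_0$ and $Y_W(y,t)\coloneqq y_T$, omitting $\mu$ from the notation. By uniqueness, the part of the sequence that belongs to a subword is itself a sequence of the kind in Lemma \ref{lem:orbit}. In the model, $X_W$ does not depend on $y$ and $Y_W$ does not depend on $t$. Hence $\partial_yX_W$ and $\partial_tY_W$ are $O(\eps)$.

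\begin{lemma}\label{lem:products}
There are uniformly smooth functions $\rho_m=1+O(\eps)$ and $d_m=q'_{\omega_m}(y_m)+O(\eps)$ such that
\[\partial_tX_W=\prod_{m<T}\frac{r_{\omega_m}}{\rho_m}\qandq\partial_yY_W=\prod_{m<T}\frac{d_m}{\rho_m}.\]
Moreover, $|\partial_t\xi_m|$ and $|\partial_ty_m|$ are at most $C2^{m-T}$ for $m<T$.
\end{lemma}

\begin{proof}
Evaluate the derivatives of $\varphi=\varphi_{\omega_m}$, $\psi=\psi_{\omega_m}$ and $q=q_{\omega_m}$ at $(\xi_m,y_m)$. Set $\eta_0=0$ and
\[\rho_m=1+\partial_\xi\varphi+\eta_m\partial_y\varphi,\qquad
\eta_{m+1}=r_{\omega_{m+1}}\,\frac{\partial_\xi\psi+(q'+\partial_y\psi)\eta_m}{\rho_m}.\]
The recursion is a uniform contraction of $[-1,1]$. So $|\eta_m|\leq1$, and the $\eta_m$ are uniformly smooth by the argument of Lemma \ref{lem:orbit}. Induction gives $\partial_ty_m=\eta_m\partial_t\xi_m$ and $\partial_tx_{m+1}=\rho_m\partial_t\xi_m$. Since $\partial_tx_T=1$, the first formula and the final claim follow.

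Let $d_m$ be the Jacobian determinant of $f_{\omega_m}$ at $(\xi_m,y_m)$. The Jacobian determinant of $(x_0,y_0)\mapsto(x_T,y_T)$ equals both $\prod d_m/r_{\omega_m}$ and $\partial_yY_W/\partial_tX_W$. This gives the second formula.
\end{proof}

Call a word {\bf simple} if it contains exactly one letter of type $F$. If this letter is $\omega_n=F_i$, define $J_W\coloneqq10d_n$.

\begin{lemma}\label{lem:simple}
For a simple word, $\partial_yY_W=\Lambda_WJ_W$, where $2^{-T}/20\leq\Lambda_W\leq1$. The derivatives of $\log\Lambda_W$ and of $\log\partial_tX_W$ of each order are at most $CT$. The functions $J_W$ are uniformly smooth, $J_W-y_n-\beta_i$ is $O(\eps)$ in $C^1$, and
\[2^{-n-1}\leq\partial_yJ_W\leq2\bigl(\tfrac34\bigr)^n.\]
\end{lemma}

\begin{proof}
We have $d_m/\rho_m=\frac23+O(\eps)$ for $m\neq n$, and $10q'_{F_i}(y)=y+\beta_i$. So everything except the last display follows from Lemma \ref{lem:products} and admissibility. In particular, $\partial_yJ_W=1+O(\eps)$ when $n=0$.

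If $n>0$, write $W=UW'$, where $W'$ begins with $F_i$. Then
\[J_W(y,t)=J_{W'}(y_n,t)\qandq y_n=Y_U\bigl(y,X_{W'}(y_n,t)\bigr).\]
Differentiating gives $\partial_yJ_W=(1+O(\eps))\,\partial_yY_U$, and $\partial_yY_U=(\frac23+O(\eps))^n$.
\end{proof}

Each end of a long segment is almost independent of the other. We write ${+}^N$ for the letter $+$ repeated $N$ times.

\begin{lemma}\label{lem:forget}
Fix $\mu\in M$.
\begin{enumerate}
\item If $t$ and the last $N$ letters of $W$ are kept, then changing $y$ and the rest of $W$ changes $Y_W$ and $\partial_tY_W$ by at most $Ce^{-N/10}$.
\item If $y$ and an initial part $UF_i{+}^N$ of a simple word $W$ are kept, then changing $t$ and the rest of $W$ changes $X_W$, $\partial_yX_W$ and $J_W$ by at most $Ce^{-N/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), let $V$ be the common ending. Both values of $Y_W$ are values of $Y_V(\cdot,t)$ on $I$, and $|\partial_yY_V|\leq(\frac34)^N\leq e^{-N/5}$. In (2), apply the final claim of Lemma \ref{lem:products} to the word $UF_i{+}^N$. It shows that $X_W$ and $J_W$ change by at most $C2^{-N}$. For the derivatives, apply the inequality $\|H'\|^2_{C^0}\leq C\|H\|_{C^0}\|H\|_{C^2}$ on $I$ to the difference $H$ of the old and new functions.
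\end{proof}

Suppose $W$ ends in a letter $G_i$ and has no other letter of type $G$. Then
\[f_\mu^{|W|}\bigl(X_W(t^-,t),\,t^-\bigr)=\bigl(t^2+Y_W(t^-,t),\,t\bigr).\]
The right side is the starting point $(X_{W'}(t,t^+),t)$ of a segment for a word $W'$ exactly when
\begin{equation}\label{eq:link}
E_{W,W'}(t^-,t,t^+)\coloneqq t^2+Y_W(t^-,t)-X_{W'}(t,t^+)
\end{equation}
vanishes. Let $E'_{W,W'}$ be the derivative of \eqref{eq:link} in $t$.

The next lemma makes $E$, $E'$ and $J$ all small without moving $\mu$. It relies on the overlap between the images of $q_+$ and $q_-$. This is the blender mechanism of \cite{BD96}, in the form for non-invertible maps used in \cite{Be}.

\begin{lemma}\label{lem:steer}
Given $\mu\in M$, an index $i$ and $L\geq1$, there are words $U,V\in\{+,-\}^L$ and a number $\tau$ with $|\tau|\leq\frac1{20}$ for which the following holds. If $W$ ends with $VG_i$, and $W'$ is simple and begins with $UF_i{+}^L$, then
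\[|E_{W,W'}(t^-,\tau,t^+)|+|E'_{W,W'}(t^-,\tau,t^+)|+|J_{W'}(\tau,t^+)|\leq Ce^{-L/10}\]
for all $t^-,t^+\in I$.
\end{lemma}

\begin{proof}
Suppose we have a continuous non-decreasing function $H_U$ on $[-1,1]$ for every word $U$ in the letters $\pm$. Suppose also that $H_\emptyset$ has a zero in $[-\frac35,\frac35]$, and that
\begin{equation}\label{eq:sandwich}
H_U(q_\pm(y)-\eps)\leq H_{\pm U}(y)\leq H_U(q_\pm(y)+\eps)\qquad\text{for }|y|\leq\tfrac35.
\end{equation}
We claim that some $H_U$ with $|U|=L$ has a zero in $[-\frac35,\frac35]$. Indeed, if $H_U$ has a zero in $[0,\frac35]$, then
\[H_{+U}(-\tfrac35)\leq H_U(-\tfrac1{15}+\eps)\leq0\leq H_U(\tfrac{11}{15}-\eps)\leq H_{+U}(\tfrac35).\]
If the zero lies in $[-\frac35,0]$, the same holds for $H_{-U}$. The claim follows by induction.

First take $H_U(y)=J_{UF_i{+}^L}(y,0)$. This is increasing by Lemma \ref{lem:simple}. It satisfies \eqref{eq:sandwich} because $|y_1-q_\pm(y)|\leq\eps$, and $H_\emptyset(y)=y+\beta_i+O(\eps)$. The claim provides $U$. The bound on $J_{W'}$ now follows from the upper bound on $\partial_yJ$ and Lemma \ref{lem:forget}.

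With $U$ fixed, take instead
\[H_V(y)=\min_{|t|\leq1}E_{VG_i,\;UF_i{+}^L}(y,t,0).\]
Since $\partial_yY_{VG_i}>0$, these functions are non-decreasing and satisfy \eqref{eq:sandwich}. Also $|H_\emptyset(y)-\frac23y|\leq\frac15+O(\eps)$, so $H_\emptyset$ has a zero in $[-\frac35,\frac35]$. The claim provides $V$ and a zero $y$ of $H_V$. As $E'=2t+O(\eps)$, the minimum is attained at a point $\tau=O(\eps)$. Both $E$ and $E'$ vanish at $(y,\tau,0)$, and Lemma \ref{lem:forget} finishes the proof.
\end{proof}

\section{Cycles of tangencies}\label{sec:cycles}

The main step towards the three theorems is the following statement.

\begin{proposition}\label{prop:realise}
Let $(f_\mu)$ be admissible, let $\mu_0$ be an interior point of $M$, and let $\Phi\in\Sg$. Then $\Phi$ is a limit of rescaled iterates of maps $f_\mu$ with $\mu\to\mu_0$.
\end{proposition}

We first break $\Phi$ into {\bf steps} $(u,v)\mapsto(v,P(u,v))$. A step is {\bf affine} if $P=a+bu+cv$, and is a {\bf fold} if $P=u^2$. The swap $(u,v)\mapsto(v,u)$ is an affine step. By row operations, every invertible affine map is a composition of affine steps, and $Q$ is a swap followed by a fold. Thus
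\[\Phi=\Phi_k\circ\dots\circ\Phi_1,\qquad\Phi_j(u,v)=(v,P_j(u,v)).\]
By inserting pairs of swaps, we arrange that $k\geq6$, that folds occur only for $3\leq j\leq k/2$, and that the two steps before each fold are affine. Let $a_j,b_j,c_j$ be the coefficients of $P_j$ for an affine step, and set them to zero for a fold. Constants $C$ may now depend on these steps.

Regard $j$ as an element of $\Z/k\Z$, and call its distance $|j|$ from $0$ its {\bf level}. For a large number $\ell$, which will tend to infinity, put
\[\ell_j\coloneqq(1.01)^{|j|}\ell,\qquad N_j\coloneqq\bigl\lceil\tfrac34\cdot10^{-4}\ell_j\bigr\rceil,\qquad L_j\coloneqq\lceil10^{-8}\ell_j\rceil.\]
List the indices $j$ in order of level and label them cyclically by numbers $i(j)\in\{1,\dots,5000\}$. Each level has at most two indices, so the labels within any $2500$ consecutive levels are distinct. We use the simple words
\[W_j\coloneqq U_j\,F_{i(j)}\,{+}^{N_j}\,V_{j+1}\,G_{i(j+1)},\qquad U_j,V_j\in\{+,-\}^{L_j}.\]
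The unknowns are the words $U_j$ and $V_j$, numbers $t_j\in[-\frac1{10},\frac1{10}]$, and $\mu\in M$.

Let $E_j$ and $E_j'$ be the values of $E_{W_{j-1},W_j}$ and $E'_{W_{j-1},W_j}$ at $(t_{j-1},t_j,t_{j+1})$. Let $\gamma_j$, $\Lambda_j$, $J_j$ and $J_j'$ be the values of $\partial_tX_{W_j}$, $\Lambda_{W_j}$, $J_{W_j}$ and $\partial_yJ_{W_j}$ at $(t_j,t_{j+1})$. For large $\ell$ we have $|W_j|\leq10^{-4}\ell_j$. Whatever the unknowns are, Lemmas \ref{lem:products} and \ref{lem:simple} then give
\begin{equation}\label{eq:rates}
e^{-0.751\ell_j}\leq\gamma_j\leq e^{-0.749\ell_j}\qandq e^{-0.001\ell_j}\leq\Lambda_j,\,J_j'\leq1.
\end{equation}
Define scales
\[s_{j+1}\coloneqq\begin{cases}e^{-\ell_{j+1}}&\text{if step $j$ is affine,}\\[2pt]
\Lambda_{j-1}J'_{j-1}\,e^{-2\ell_{j-1}}/(2\gamma_j)&\text{if step $j$ is a fold,}\end{cases}
\qquad h_j\coloneqq\gamma_js_{j+1}.\]
If step $j$ is a fold, then $\ell_j=1.01\ell_{j-1}$, $s_{j-1}=e^{-\ell_{j-1}}$ and $s_j=e^{-\ell_j}$. It follows from \eqref{eq:rates} that, for large $\ell$,
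\begin{equation}\label{eq:scales}
\begin{aligned}
e^{-1.3\ell_j}&\leq s_j\leq e^{-\ell_j}&&\text{for every $j$,}\\
e^{-1.8\ell_j}&\leq h_j\leq e^{-1.7\ell_j}&&\text{if step $j$ is affine,}\\
e^{-1.99\ell_j}&\leq h_j\leq e^{-1.98\ell_j}&&\text{if step $j$ is a fold.}
\end{aligned}
\end{equation}
The equations we would like to solve are $R_j=0$, where
\[R_j\coloneqq\bigl(E_j,\ \tfrac12E_j',\ J_j\bigr)-\Pi_j,\qquad
\Pi_j\coloneqq\Bigl(a_jh_j,\ \frac{c_jh_j}{2s_j},\ \frac{b_{j+1}h_{j+1}}{\Lambda_js_j}\Bigr).\]
There are $3k$ equations and only $k+10000$ real unknowns. However, the equations at low levels need far less precision than those at high levels, and this allows the parameters to be reused.

\begin{lemma}\label{lem:solve}
For large $\ell$ the unknowns can be chosen so that $|R_j|\leq e^{-3\ell_j}$ for every $j$, and so that $\mu\to\mu_0$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
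We begin with two facts that hold for any choice of the words.

First, $\Pi_j$ depends only on $\mu$ and on the unknowns with indices from $j-2$ to $j+2$. By \eqref{eq:rates} and \eqref{eq:scales}, it is at most $Ce^{-0.3\ell_j}$. Each of its entries is a constant times a product of powers of the quantities in \eqref{eq:rates}. By Lemma \ref{lem:simple}, the logarithmic derivatives of these quantities are at most $Ce^{0.002\ell_j}$. Hence
\begin{equation}\label{eq:target}
\|\Pi_j\|_{C^1}\leq e^{-\ell_j/4}.
\end{equation}

Second, in the model, $(E_j,\frac12E'_j,J_j)$ differs from $(\alpha_{i(j)}+t_j^2,\ t_j,\ \beta_{i(j)})$ by a function whose derivative tends to zero as $\ell\to\infty$. Passing to an admissible family adds $O(\eps)$ in $C^1$. Since $|2t_j|\leq\frac15$, we conclude that
\begin{equation}\label{eq:lip}
R_j-(\alpha_{i(j)},\,t_j,\,\beta_{i(j)})\ \text{ is $\tfrac12$-Lipschitz in }(t_1,\dots,t_k,\mu).
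\end{equation}

Start with arbitrary words of the prescribed lengths, with all $t_j=0$, and with $\mu=\mu_0$. We modify these in stages $n=0,1,\dots,\lfloor k/2\rfloor$. At stage $n$, call $j$ {\bf active} if $n-2500<|j|\leq n$, and put
\[\delta_n\coloneqq\exp\bigl(-10^{-9}(1.01)^n\ell\bigr).\]
Each stage ends with $R_j=0$ for all active $j$, and consists of two moves.

In the first move, for each $j$ of level $n$, we replace $(U_j,V_j,t_j)$ by the triple $(U,V,\tau)$ that Lemma \ref{lem:steer} gives for $i(j)$, $L_j$ and the current $\mu$. Together with \eqref{eq:target}, this gives $|R_j|\leq C\delta_n$ at level $n$.

Consider the effect on an index $j$ of lower level. The vector $\Pi_j$ can change only if $|j|\geq n-2$, and then it is at most $\delta_n$ both before and after the move. The values $E_j$, $E_j'$ and $J_j$ can change only if $|j|=n-1$. In that case $t_j$, the ending ${+}^{N_{j-1}}V_jG_{i(j)}$ of $W_{j-1}$, and the beginning $U_jF_{i(j)}{+}^{N_j}$ of $W_j$ are all kept. By Lemma \ref{lem:forget}, the change is at most $C\delta_n$. The active indices of lower level had $R_j=0$ after the previous stage, so now $|R_j|\leq C\delta_n$ for every active $j$.

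In the second move, we vary only the numbers $\zeta_j=(\alpha_{i(j)},t_j,\beta_{i(j)})$ with $j$ active. These are distinct variables, because the active labels are distinct. By \eqref{eq:lip}, the map $(\zeta_j)\mapsto(\zeta_j-R_j)$ is a contraction of the ball of radius $2C\delta_n$ about the current point. Move to its fixed point, where all active $R_j$ vanish. For large $\ell$ the ball stays in the permitted region, because $\mu_0$ is interior, $|\tau|\leq\frac1{20}$, and $\sum_n\delta_n\to0$. The last fact also gives $\mu\to\mu_0$.

Finally, $R_j$ vanishes at the end of the last stage at which $j$ is active. A later stage $n$ has $n\geq|j|+2500$. Its first move does not affect $R_j$, and by \eqref{eq:lip} its second move changes $R_j$ by at most $C\delta_n$. Since $10^{-9}(1.01)^{2500}>4$, we have $\delta_n\leq e^{-4\ell_j}$. Summing over the later stages gives the result.
\end{proof}

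Fix the unknowns as in Lemma \ref{lem:solve}, so that $s_j$ and $h_j$ are now numbers. We rescale the linking equations by setting
\[\mathcal E_j(u,v,w)\coloneqq h_j^{-1}E_{W_{j-1},W_j}\bigl(t_{j-1}+s_{j-1}u,\ t_j+s_jv,\ t_{j+1}+s_{j+1}w\bigr).\]

\begin{lemma}\label{lem:limit}
As $\ell\to\infty$, the function $\mathcal E_j(u,v,w)$ converges to $P_j(u,v)-w$.
\end{lemma}

\begin{proof}
It suffices to find the limits of $\mathcal E_j(0,v,0)$, $\partial_w\mathcal E_j$ and $\partial_u\mathcal E_j$, each with all its derivatives.

By Lemma \ref{lem:solve} and \eqref{eq:scales}, the value and first derivative of $\mathcal E_j(0,v,0)$ at $v=0$ tend to $a_j$ and $c_j$. Its higher derivatives are at most $Cs_j^2/h_j$, which tends to zero. Thus $\mathcal E_j(0,v,0)\to a_j+c_jv$.

Next,
\[\partial_w\mathcal E_j=-\gamma_j^{-1}\,\partial_tX_{W_j}(t_j+s_jv,\ t_{j+1}+s_{j+1}w).\]
This equals $-1$ at the origin. The derivatives of $\log\partial_tX_{W_j}$ are at most $C\ell$, while every scale is at most $e^{-\ell}$. Hence $\partial_w\mathcal E_j\to-1$.

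For the last limit, put $K=\Lambda_{j-1}s_{j-1}/h_j$ and $p=(t_{j-1}+s_{j-1}u,\ t_j+s_jv)$. Then
\[\partial_u\mathcal E_j=\frac{\Lambda_{W_{j-1}}(p)}{\Lambda_{j-1}}\cdot KJ_{W_{j-1}}(p).\]
The first factor tends to $1$, by the reasoning just used. The third entry of $R_{j-1}$ shows that the second factor tends to $b_j$ at the origin, since $K\leq e^{2\ell_j}$. Recall that $J_{W_{j-1}}$ is uniformly smooth. If step $j$ is affine, then $K\leq e^{0.81\ell_j}$. So $Ks_{j-1}$ and $Ks_j$ tend to zero, and the second factor converges to the constant $b_j$. If step $j$ is a fold, then $b_j=0$ and
\[K=\frac2{s_{j-1}J'_{j-1}}\leq2e^{1.001\ell_{j-1}}.\]
Now $Ks_{j-1}J_{j-1}'=2$, while $Ks_j$ and $Ks_{j-1}^2$ tend to zero. So the second factor converges to $2u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:realise}]
By Lemma \ref{lem:limit} and the implicit function theorem, $\mathcal E_j=0$ has a smooth solution $w=\tilde P_j(u,v)$. It is defined on any given compact set once $\ell$ is large, and $\tilde P_j\to P_j$. Define
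\[\Psi_j(v,w)\coloneqq\bigl(X_{W_j}(t_j+s_jv,\ t_{j+1}+s_{j+1}w),\ t_j+s_jv\bigr).\]
By the discussion leading to \eqref{eq:link},
\[f_\mu^{|W_{j-1}|}\circ\Psi_{j-1}(u,v)=\Psi_j\bigl(v,\tilde P_j(u,v)\bigr).\]
Compose these identities for $j=1,\dots,k$, and use $\Psi_k=\Psi_0$. With $n=\sum_j|W_j|$, we obtain $f_\mu^n\circ\Psi_0=\Psi_0\circ\tilde\Phi$, where $\tilde\Phi\to\Phi$.

Let $A$ be the affine part of $\Psi_0$ at the origin, and write $X=X_{W_0}$. The map $B\coloneqq A^{-1}\circ\Psi_0$ sends $(v,w)$ to
\[\Bigl(v,\ \frac{X(t_0+s_0v,\,t_1+s_1w)-X(t_0,t_1)-s_0v\,\partial_yX(t_0,t_1)}{h_0}\Bigr).\]
At $w=0$ the second entry converges to zero, because $s_0^2/h_0\to0$. Its derivative in $w$ is $-\partial_w\mathcal E_0$, which converges to $1$. Therefore $B$ converges to the identity, as does its inverse on any given compact set. It follows that
\[A^{-1}\circ f_\mu^n\circ A=B\circ\tilde\Phi\circ B^{-1}\to\Phi.\qedhere\]
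\end{proof}

The theorems now follow from Baire's theorem.

\begin{proof}[Proof of Theorem \ref{thm:family}]
A family that is close enough to the model is admissible. For an embedding $g$ and $m\geq1$, consider the set of $\mu$ for which some rescaled iterate of $f_\mu$ is at distance less than $1/m$ from $g$ in $C^m(D)$. This set is open, and it is dense by Propositions \ref{prop:folds} and \ref{prop:realise}. Intersect these sets over all $m$ and over a countable dense set of embeddings. The result is the set of universal parameters.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:network} and \ref{thm:poly}]
Write $f^0_\mu=g_0+\sum_i\mu_ig_i$. If $\sigma$ is smooth and not a polynomial, then networks approximate any smooth map in $C^2$ on any compact set \cite[Theorem 4.1]{Pi}. Approximate each $g_i$ on $\Omega$ in this way. Pool all the neurons used, and add any number of further neurons with output weight zero.

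This gives weights $\theta_0$, and directions $\theta_i$ involving only the output weights, such that the networks with weights $\theta_0+\sum_i\mu_i\theta_i$ form an admissible family. Admissibility is an open condition, so $\theta_0$ may be replaced by any $\theta$ in an open neighbourhood $\Theta$. By Theorem \ref{thm:family}, each $\theta\in\Theta$ is a limit of universal weights. As in the previous proof, the universal weights form a countable intersection of open sets. Hence they are residual in $\Theta$.

For Theorem \ref{thm:poly}, approximate the $g_i$ by polynomials and use the coefficients in place of the weights.
\end{proof}

\section{Examples}\label{sec:examples}

Any feature of an embedding of $D$ that survives small perturbations is shared by a rescaled iterate of every universal map. We compare some consequences with the situation on the line.

\begin{example}\label{eg:sinks}
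Given $m$, choose an embedding of $D$ into its interior that has $m$ hyperbolic attracting fixed points with distinct Jacobian determinants. If $f$ is universal, then some iterate $f^n$ embeds an ellipse into itself and has $m$ such fixed points there. They lie on different periodic orbits of $f$, because $\det Df^n$ is constant along each of these orbits. So $f$ has infinitely many attracting periodic orbits, and the bound of three fixed points in \cite{CHT} has no planar counterpart, even for the iterates of one network.

In the same way, iterates of $f$ have attracting invariant circles. They also have a copy of every hyperbolic attractor of an embedding of $D$ into its interior, such as the Plykin attractor.
\end{example}

\begin{example}
Let $\phi:\R\to\R$ be any smooth function. For $b\neq0$, the map $(x,y)\mapsto(\phi(x)+by,\,bx)$ is a diffeomorphism. Letting $b\to0$ shows that $(\phi(x),0)$ is a limit on $D$ of rescaled iterates of any universal $f$. Thus one fixed $\tanh$ network, applied repeatedly between an affine input layer and an affine output layer, approximates every continuous function on an interval. Only those two layers and the number of repetitions depend on the function.
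\end{example}

\begin{example}\label{eg:line}
Let $f:\R\to\R$ be bounded, analytic and non-constant, such as a scalar $\tanh$ network of any width and depth. It preserves a compact interval, and its critical points are not flat. For such maps, all periodic orbits of sufficiently large period are repelling \cite{MMS}. Each iterate of $f$ has finitely many fixed points, so $f$ has finitely many attracting periodic orbits. By the argument of Example \ref{eg:sinks}, its rescaled iterates cannot approximate all embeddings of an interval.
\end{example}

\begin{example}\label{eg:two}
Infinitely many attracting orbits, without universality, can be had with two neurons by classical results. Let $\sigma=\tanh$ and substitute $z_\pm=1\pm\tau x+\sigma(1)\tau^2y$. Since $\sigma''=-2\sigma\sigma'$,
\begin{align*}
\sigma(z_+)+\sigma(z_-)&=2\sigma(1)-\sigma''(1)\tau^2(y-x^2)+O(\tau^4),\\
\sigma(z_+)-\sigma(z_-)&=2\sigma'(1)\tau x+O(\tau^3).
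\end{align*}
Letting $\tau\to0$ shows that the H\'enon family $(a-x^2+y,\,bx)$ is a limit of families of two-neuron networks, written in affine coordinates. For small $b\neq0$, varying $a$ generically unfolds a quadratic homoclinic tangency of a dissipative saddle. This property persists in nearby families, and every family that has it contains maps with infinitely many attracting periodic orbits; see \cite{Ro} and \cite[Chapter 6]{PT}.
\end{example}

\section{Conclusions}

The restrictions found in \cite{CHT} for activation functions in $\F$ belong to dimension one. In the plane, the sign of the Schwarzian derivative of the activation places no limit on the dynamics a network can approximate, and neither does the finiteness of the network. Each robust behaviour of an embedding of the disc occurs for an open and dense subset of the weights in Theorem \ref{thm:network}.

Our construction has several limitations. The networks are very large, the rescaled regions are very small, and a residual set may have measure zero. We therefore make no claim about trained networks. The proof is planar, and it uses non-invertibility twice, in the overlap of the letters $\pm$ and in the folds $F_i$. We have not proved the analogous statement for diffeomorphisms, or for embeddings of balls of dimension three or more. We also do not know the least number of neurons in a universal network. In view of Example \ref{eg:two}, it would be interesting to decide whether two are enough.

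\end{document}
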